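# BELAY: Minimax-Optimal Episode-Wise Safe Exploration with Exponentially Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tabular constrained Markov decision processes with $m$ expected-cost constraints, all of which must hold in every episode of learning. For one constraint and a baseline with known slack $\kappa$, TRAPEZE attains regret $\widetilde O((H/\kappa)(\sqrt{SAH^3K}+SAH^2))$. Multiple constraints and unknown baseline costs were left open. We give an algorithm for both whose leading regret term is
$$\widetilde O\Big((1+\Lambda)\sqrt{(SAH^3+H\log m)K}\Big).$$
Here $\Lambda$ is the marginal reward lost by tightening the budgets. It is at most $H/\zeta$, where $\zeta\ge\kappa$ is the unknown Slater margin. The remaining terms grow only logarithmically in $K$ and are linear in $SA+\log m$. Thus up to $\exp(SAH^2)$ constraints have the same leading cost as one, and a lower bound shows that this threshold is sharp up to logarithmic factors in the exponent. For $m=1$, our bound implies the TRAPEZE bound for every $K$.

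## 1 Introduction

A learner in a constrained Markov decision process (CMDP) often faces many requirements at once, such as one budget per resource, location, or group of users. Episode-wise safety asks that each deployed policy meet all of them in expectation, starting from a baseline known to be safe. We ask how the regret depends on the number of requirements, and whether a barely safe baseline slows learning forever.

Without constraints, the minimax regret for $S$ states, $A$ actions, horizon $H$ and $K$ episodes is $\widetilde\Theta(\min\{HK,\sqrt{SAH^3K}\})$ (Zhang et al., 2024). The TRAPEZE paper (Anonymous, 2026) shows that one episode-wise constraint multiplies the square-root term by $1+H/\kappa$.

Its analysis takes a union bound over a grid of Lagrange multipliers. With $m$ constraints, the log-size of that grid is linear in $m$. Uniform transition confidence sets avoid this cost but lose a factor $\sqrt S$. In both cases the difficulty is that many multipliers can fit the noise of a rarely sampled transition.

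Our algorithm, BELAY, instead limits how much a policy relies on rarely sampled transitions. The planner pays a *toll* on occupancy that is large compared with past use. Total toll then controls the evaluation error for all constraints at once. A state-action pair cannot stay expensive for long, because use lowers its toll. Finally, *audits* on held-out samples correct pairs whose value the planner has misjudged.

**Contributions.**

- We obtain the minimax leading term for any number of constraints, with $\log m$ entering additively (Theorem 3). No term is superlinear in $S$ or $A$.
- We replace the factor $H/\kappa$ by the sensitivity $\Lambda$ and remove the need to know the baseline's costs. Both changes improve the TRAPEZE theorem already for $m=1$.
- We prove that the term in $\log m$ is necessary (Theorem 11).

The many-constraint result has two limitations. Its additive term contains a large power of $H$. Its planner solves a fixed-point problem, for which we claim no running-time bound.

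## 2 Related work

**Episode-wise safe CMDPs.** Liu et al. (2021) and Yu et al. (2025) obtain regret linear in $S$. From TRAPEZE we take the separation between proposing a policy and deploying a certified mixture of it. Zuo and Stradi (2026) allow many constraints and adversarial losses. Their MA-OPS algorithm searches safely for a baseline with larger slack, and they show that $\sqrt K/\zeta+1/(\kappa\zeta)$ is the optimal margin dependence in their setting. Our outer loop repeats such a search at every accuracy scale. Estimating the baseline's costs in a preliminary phase also appears in Li et al. (2026).

**Many objectives.** Bounds for adaptively scalarized vector rewards contain a factor $\sqrt{\min\{m,S\}}$ (Wu et al., 2021; Yu et al., 2021). Chen and Zhang (2026) obtain logarithmic dependence for a fixed list of rewards that are optimized separately. In unconstrained adversarial MDPs, Kulkarni et al. (2026) and Li and Tsuchiya (2026) remove a factor $\sqrt S$ by using later samples. Our audits use fresh samples for a related purpose.

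**Tools.** Inverse-count bonuses follow Lee and Oh (2025). Quadratic occupancy penalties are familiar from offline RL (Zhan et al., 2022). Our concentration lemma uses online leverage scores (Cohen et al., 2016) and the potential argument of Hazan et al. (2007).

Table 1: Episode-wise safe regret, up to logarithms. Our rows use the worst case $\Lambda\le H/\zeta$, and $\Gamma=SAH+\log(m+1)/H$.

| Work | Constraints | Leading term | Additive term |
|---|---|---|---|
| Yu et al. (2025) | 1 | $H^{5/2}S\sqrt{AK}/\kappa$ | $H^5S^3A/\kappa^2$ |
| MA-OPS | $m$ | $H^3S\sqrt{AK}/\zeta$ | $H^5S^3A/(\kappa\zeta)$ |
| TRAPEZE | 1 | $(H/\kappa)\sqrt{SAH^3K}$ | $SAH^3/\kappa$ |
| BELAY | 1 | $(H/\zeta)\sqrt{SAH^3K}$ | $SAH^4/(\kappa\zeta)$ |
| BELAY | $m$ | $(H/\zeta)\sqrt{H^2\Gamma K}$ | $H^3\Gamma/(\kappa\zeta)+H^{10}\Gamma/\kappa$ |
| Lower bound ($\kappa=\zeta$) | $m$ | $\min\{HK,(H/\zeta)\sqrt{H^2\Gamma K}\}$ | |

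## 3 Problem formulation

The CMDP is episodic and time-inhomogeneous. A *cell* is a triple $x=(s,a,h)$. Each visit to a cell independently returns a next state, a reward in $[0,1]$, and $m\ge1$ costs in $[0,1]$. Their joint law is unknown and arbitrary. Write $V_r^\pi$ and $V_{c_i}^\pi$ for expected episode totals, and let $b_i\in(0,H)$ be the budgets. Policies may be episode-level mixtures. The *slack* of $\pi$ is $\min_i(b_i-V^\pi_{c_i})$.

**Assumption 1.** The learner is given a policy $\pi_{\rm b}$ with slack $\kappa>0$.

Let $\zeta$ be the largest slack of any policy. For $0\le\gamma\le\zeta$, let $V^\star(\gamma)$ be the largest reward among policies with slack at least $\gamma$. A run is *safe* if every deployed policy $\pi^{(k)}$ has nonnegative slack. Define
$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V^\star(0)-V_r^{\pi^{(k)}}\big),\qquad \Lambda(\gamma)=\frac{V^\star(0)-V^\star(\gamma)}{\gamma}.$$
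The function $V^\star$ is concave and piecewise linear. Hence $\Lambda$ is nondecreasing and at most $H/\zeta$. For small $\gamma$ it equals the largest $\ell_1$ norm of an optimal Lagrange multiplier.

Put $D=SAH$ and $\Gamma=D+\log(m+1)/H$. In our regret bounds, $\widetilde O$ hides powers of $\log(2DK/\delta)$ and nothing that depends on $m$.

**Normalization.** We prepend one step, so that the initial state $s_1$ is fixed, and still call the horizon $H$. States include their stage, $s_x$ is the state of cell $x$, and $\bot$ is the terminal state. A visit produces a signal $G\in[0,1/H]^{m+1}$. Coordinate $0$ is $(1-\text{reward})/H$, and coordinate $i\ge1$ is the $i$th cost divided by $H$. Let $g_i(x)$ be the means and $J_i(\pi)\in[0,1]$ the expected totals. In the algorithm and its analysis, budgets, slacks and regret are also divided by $H$. Theorems 3 and 11 use the original units.

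## 4 BELAY: algorithm and data flow

### 4.1 Operational overview

Call $\theta\in[0,1]^{m+1}$ *attainable* if some policy has $J_i\le\theta_i$ for all $i$. An inner learner approaches a given $\theta$ and reports its own error. An outer loop chooses $\theta$ and enforces safety.

**Definition 2 (Certifier).** A certifier receives $(\theta,N,\delta)$. In each round $t=0,\dots,N-1$, it announces a policy $\pi_t$ and a number $e_t\in[0,1]$. It then receives two independent trajectories of $\pi_t$. It has *error $E(N)$* if:

1. With probability at least $1-\delta$, $J_i(\pi_t)\le\theta_i+e_t$ for all $i,t$.
2. If $\theta$ is attainable, then $\mathbb E\sum_te_t\le E(N)$.

Our certifier uses a large absolute constant $C_0$ and the parameters
$$L=C_0\log(2DN/\delta),\quad n_0=H^6L^9,\quad \eta=\min\{1/n_0,\sqrt{\Gamma/N}\},\quad R=2L^4H+2.$$
Below, $C$ denotes absolute constants that do not depend on $C_0$, so $L$ may be assumed to exceed them. Round $0$ uses an arbitrary policy and $e_0=1$.

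### 4.2 Primary data, reserves, and leverage weights

The first trajectory of each round is *primary*. The samples of the second are stored, unread, in one first-in-first-out *reserve* per cell.

At round $t\ge1$, the $t$ primary trajectories give counts $n_t(x)$ and an empirical model $(\widehat P,\widehat g)$. Unvisited cells receive any fixed admissible values.

We add to each state a fictitious action *stop*, which moves to $\bot$ and emits $1$ in every coordinate. When a policy draws stop, the real episode is finished with a fixed action, at a remaining total of at most $1$ per coordinate. A *flow* is an occupancy measure of the empirical model with stop. In particular, $\nu_t=n_t/t$ is a flow.

Number the primary transitions $(x_j,s'_j)$ chronologically. With $\mathbf 1_\bot=0$, set
$$\phi_j=\mathbf 1_{s_j'}-\mathbf 1_{s_{x_j}},\qquad M_j=4I+\sum_{i\le j}\phi_i\phi_i^\top,\qquad r_j=\phi_j^\top M_{j-1}^{-1}\phi_j.$$
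Let $\ell_t(x)$ be $L$ plus the sum of $r_j$ over past primary visits to $x$. Let $z_t=\sum_{1\le s<t}\mu_s$ be the sum of the previously planned flows, defined in (3). Put
$$a_t=\frac\eta H+\min\Big\{1,\frac{\ell_t}{\eta n_t}\Big\},\qquad w_t=1+n_t+z_t,\qquad \mathcal D_t=\{x:\ n_t<n_0\ell_t\ \text{ or }\ z_t>8n_t\}.$$
Outside $\mathcal D_t$ we have $w_t\le10n_t$. For a flow $q$, define
$$\Phi_t(q)=\sum_x\frac{t\,a_t(x)\,q(x)^2}{w_t(x)},\qquad F_t(q)=\max_\lambda\sum_i\lambda_i\big(\langle q,\widehat g_i\rangle-\theta_i\big).$$
Throughout, $\lambda$ ranges over $\{\lambda\ge0:\|\lambda\|_1\le1\}$, and $g_\lambda=\sum_i\lambda_ig_i$. Stop cells carry no toll, bonus or estimation error, and never belong to $\mathcal D_t$.

### 4.3 Planning with tolls and audits

A cell is *active* if $n_t(x)\ge n_0$. An active cell holds a *subsidy* $\sigma_t(x)>0$. Define the floors $f_h=-2L^4(H+1-h)$.

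**Planning.** Given $(q,\lambda)$, set the toll $y(x)=t\,a_t(x)q(x)/w_t(x)$ and work backward from $V(\bot)=0$. At a stage-$h$ cell, let $\widehat Y_x=\widehat g_\lambda(x)+\widehat P_xV$, and let $v_x$ be the variance of $V$ under $\widehat P_x$. Define
$$T_x=\begin{cases}\max\{\widehat Y_x-8\eta v_x-\sigma_t(x),\ f_{h+1}\}&x\text{ active},\\ f_{h+1}&\text{otherwise},\end{cases}\tag{1}$$
$$Q(x)=T_x+y(x)-L^4a_t(x),\qquad Q(s,\text{stop})=\|\lambda\|_1,\qquad V(s)=\min_aQ(s,a).\tag{2}$$

Choose $(q_t,\lambda_t)$ so that $q_t$ uses only actions attaining the minimum in (2), and $\lambda_t$ attains $F_t(q_t)$. Such a pair exists by Kakutani's theorem. Indeed, $Q$ is continuous in $(q,\lambda)$, so both best-response maps have closed graphs, and their values are nonempty and convex. Fix a measurable selection, and write $V_t,y_t$ for the resulting values and tolls.

Let $\pi_t$ be the Markov policy induced by
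$$\mu_t=(1-1/L)\,q_t+\nu_t/L,\tag{3}$$
and announce
$$e_t=\min\Big\{1,\ F_t(\mu_t)+\Phi_t(\mu_t)+6\mu_t(\mathcal D_t)+L^5\Big(\eta+\frac\Gamma{\eta t}\Big)\Big\}.\tag{4}$$

**Audits.** A cell starts a new *period* when it becomes active, and afterward whenever $t$, $n_t(x)$ or $\ell_t(x)$ reaches a new power of two. Its subsidy is then reset to $1/N$. With $\lfloor\cdot\rfloor_2$ denoting rounding down to a power of two, put
$$p_x=\frac{\lfloor n_t(x)\rfloor_2}{L\lfloor t\rfloor_2},\qquad \eta_x=\max\Big\{\eta,\frac1{\lfloor n_t(x)\rfloor_2}\Big\}.$$
After planning, each active cell is audited with probability $p_x$. An audit removes one sample $(s',G)$ from the reserve and updates
$$\sigma(x)\leftarrow\sigma(x)\exp\big(\eta_x(T_x-Y)\big),\qquad Y=\langle\lambda_t,G\rangle+V_t(s').\tag{5}$$
If the reserve is empty, the certifier announces $e=1$ in all later rounds.

### 4.4 Safe deployment with a moving anchor

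The outer loop stores an *anchor* policy, a lower bound $\tau$ on its slack, and an upper bound $u$ on its loss $J_0$. Let $\delta'=(\delta/2DK)^{C_1}$ for a large constant $C_1$.

**Test$(\theta,\epsilon)$.** Fail if $\theta$ has a negative coordinate. Otherwise let $N$ be the least positive integer with $2E(N)\le\epsilon N$. Run up to $\lceil\log_2(1/\delta')\rceil$ fresh certifiers with input $(\theta,N,\delta')$. After each announcement:

- If $e_t\le\epsilon$, return $\pi_t$.
- Otherwise, if $\sum_{s\le t}e_s>\epsilon N$, discard this certifier.
- Otherwise, deploy the mixture with weight $\alpha=\tau/(\tau+e_t)$ on $\pi_t$ and $1-\alpha$ on the anchor, until $\pi_t$ has been drawn twice.

The test fails if every certifier is discarded.

**Algorithm 1 (BELAY).** If $\Gamma\ge K$, play the baseline throughout. Otherwise proceed as follows, stopping after $K$ episodes.

1. Start with anchor $\pi_{\rm b}$, $u=1$, and $\tau\in[\kappa/2,\kappa]$. If $\kappa$ is unknown, obtain $\tau$ by playing $\pi_{\rm b}$ as in Appendix E.
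2. For epochs $j=1,2,\dots$, put $\epsilon=2^{-j}$ and $\theta_i=b_i-2\epsilon$ for $i\ge1$.
   - Run Test with $\theta_0=u$. If it fails, keep the anchor.
   - If it succeeds, bisect $[0,u]$ down to length at most $\epsilon$. A success at the midpoint $\theta_0$ lowers the upper end, and a failure raises the lower end. Then make the last returned policy the anchor, with $\tau=\epsilon$ and $u=\min\{1,\text{upper end}+\epsilon\}$.
   - Play the anchor for $\lceil\Gamma/\epsilon^2\rceil$ episodes.

## 5 Analysis and minimax upper bound

### 5.1 Main guarantee

**Theorem 3.** Let Assumption 1 hold with $\kappa$ known, and let $K,m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, BELAY is safe and, simultaneously for all $\gamma\in(0,\zeta]$,
$$\mathrm{Regret}(K)\le\widetilde O\left((1+\Lambda(\gamma))\sqrt{\big(SAH^3+H\log(m+1)\big)K}+\frac{H^3\Gamma}{\zeta\min\{\kappa,\gamma\}}+\frac{H^{10}\Gamma}{\kappa}\right).$$
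If $\kappa$ is unknown, add $\widetilde O(H^3\log(m+1)/\kappa^2)$. If $m=1$ and the certifier of Proposition 9 is used, the term $H^{10}\Gamma/\kappa$ is absent.

For $m=1$, take $\gamma=\kappa$ and use $\min\{HK,SAH^4/\kappa^2\}\le(H/\kappa)\sqrt{SAH^3K}$. This recovers Theorem 2 of Anonymous (2026) for all $K$, even with $\kappa$ unknown.

### 5.2 Uniform evaluation and valid certificates

For a function $U$ with $U(\bot)=0$ and a flow $q$, define
$$\Delta_x(\lambda,U)=(\widehat g_\lambda-g_\lambda)(x)+(\widehat P_x-P_x)U,\qquad \mathcal E_q(U)=\sum_xq(x)\sum_{s'}\widehat P_x(s')\big(U(s')-U(s_x)\big)^2.$$
Write $\Delta_x(U)=\Delta_x(0,U)$ and $\omega_t=n_t/(ta_t)$.

Lemmas 4–7 concern an idealized run whose reserves never empty. Appendix A couples it to the real run and defines an event $\mathcal G$ of probability at least $1-e^{-L/2}$.

**Lemma 4 (Leverage-weighted concentration).** On $\mathcal G$, for all $t,U,\lambda$,
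$$\sum_x\frac{n_t(x)^2\Delta_x(U)^2}{\ell_t(x)}\le L^2\big(t\,\mathcal E_{\nu_t}(U)+D\|U\|_\infty^2\big),\tag{6}$$
$$\sum_x\omega_t(x)\Delta_x(\lambda,U)^2\le L^3\Big(\eta\,\mathcal E_{\nu_t}(U)+\frac{D\|U\|_\infty^2}t+\frac\Gamma{\eta t}\Big).\tag{7}$$
Moreover, $a_t\le6a_s$ whenever $s\le t$.

**Lemma 5 (Validity).** On $\mathcal G$, $J_i(\pi_t)\le\theta_i+e_t$ for all $i,t$.

### 5.3 Planned flow and audits

A cell may have far fewer than $S$ samples, so planned visits need not occur in the true process. The next lemma bounds the discrepancy by the tolls.

**Lemma 6 (Unrealized flow).** On $\mathcal G$,
$$\sum_t\mu_t(\mathcal D_t)\le CHn_0DL+\frac C{HL^6}\sum_t\Phi_t(\mu_t).$$

For an active cell, let $\widetilde\sigma_t(x)=\widehat Y_x-8\eta v_x-T_x$ be the subsidy actually applied in (1).

**Lemma 7 (Audits).** If $\theta$ is attainable, then
$$\mathbb E\sum_t\big(V_t(s_1)-\langle\lambda_t,\theta\rangle\big)\le1.\tag{8}$$
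For every $\theta$,
$$\mathbb E\sum_t\sum_{x\text{ active}}\omega_t\widetilde\sigma_t^2\le CL^3\eta\,\mathbb E\sum_t\mathcal E_{\nu_t}(V_t)+\widetilde O(\eta N+\Gamma/\eta).\tag{9}$$

Inequality (8) is optimism on average over time. Its proof needs no union bound over constraints. In statements about certifiers, $\widetilde O$ hides powers of $L$.

**Theorem 8.** The procedure of Sections 4.2–4.3 is a certifier with error $\widetilde O(\sqrt{\Gamma N}+H^8\Gamma)$.

**Proposition 9.** For $m=1$ there is a certifier with error $\widetilde O(\sqrt{DN}+D)$.

### 5.4 Transfer to safe episodes

**Theorem 10.** Suppose the certifier has error $\widetilde O(\sqrt{\Gamma N}+B)$, with $B\le H^8\Gamma$. With probability at least $1-\delta$, Algorithm 1 is safe and, for all $\gamma\in(0,\zeta]$, its normalized regret is
$$\widetilde O\Big((1+\Lambda(\gamma))\sqrt{\Gamma K}+\frac\Gamma{\zeta\min\{\kappa,\gamma\}}+\frac B\kappa\Big).$$
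Estimating $\kappa$ adds $\widetilde O(\log(m+1)/\kappa^2)$.

*Proof of Theorem 3.* Insert Theorem 8 or Proposition 9 into Theorem 10 and undo the normalization. When $B=D$, the second term absorbs the third. ∎

## 6 Matching lower bound and minimax optimality

**Theorem 11.** Let $S,H\ge8$, $A\ge2$, $m,K\ge1$ and $0<\kappa\le H/4$. Suppose a learner is told the baseline's costs and is safe with probability at least $0.9$ on every instance. Then on some instance with $\zeta=\kappa$, with probability at least $0.3$,
$$\mathrm{Regret}(K)\ge c\min\Big\{HK,\ \frac H\kappa\sqrt{\big(SAH^3+H\log(m+1)\big)K}\Big\},$$
where $c>0$ is an absolute constant.

After clipping at $HK$, Theorem 3 matches this bound up to logarithms whenever $K\ge H^{16}\Gamma$. For bounded $H$ it matches for all $S,A,K,m,\kappa$ in the stated range.

## 7 Conclusion

The number of constraints enters the minimax leading term only through $SAH^3+H\log m$. The baseline's slack, and whether it is known, affect only additive terms. It remains open to remove the term $H^{10}\Gamma/\kappa$ for many constraints and to make the planner provably efficient.

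## A Concentration and validity

### A.1 Conventions and coupling

We use a standard multiplicative martingale bound. If $Z_j\in[0,1]$ are adapted with conditional means $\bar Z_j$, then with probability at least $1-2e^{-L}$, every prefix satisfies
$$\sum Z_j\le2\sum\bar Z_j+L,\qquad \sum\bar Z_j\le2\sum Z_j+2L.\tag{10}$$

Generate two independent i.i.d. tapes for each cell, one for primary visits and one for reserve visits. In the idealized run, the $k$th audit of a cell reads the $k$th reserve entry, whether or not it has been collected. This run depends on the reserve tapes only through audited entries. Each audit is therefore a fresh sample in the run's own filtration.

The real and idealized runs agree until a reserve is found empty. In the real run, apply (10) to a cell's primary visits, reserve visits and audits. By round $t$, at least $n_t/4-2L$ samples have entered its reserve. Since $p_x\le2n_t/(Lt)$, at most $n_t/16+L$ audits have occurred. Audits require $n_t\ge n_0$, so the runs agree with probability at least $1-e^{-L/2}$. From now on we analyze the idealized run.

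Let $\mathcal G$ be the intersection of the concentration events used in Appendices A–D. For large $C_0$ it has probability at least $1-e^{-L/2}$. Every random sum whose expectation we take is bounded by a fixed polynomial in $D,N,L$. Thus failure of $\mathcal G$ or of the coupling contributes at most $1$ to each expectation.

We record three deterministic facts. First, $r_j\le1/2$ and $\prod_j(1+r_j)=\det(M/4)\le(1+N)^{SH}$, where $M$ is the final matrix. Hence
$$\sum_x\ell_t(x)\le2DL.\tag{11}$$
Second, $q_t\le2\mu_t$ and $\mu_t(x)\le1$, so
$$\sum_tq_t(x)/w_t(x)\le4\log(1+N)\le L.\tag{12}$$
Third, for any flow $q$ and any function $Z$, expanding the square and telescoping gives
$$\mathcal E_q(Z)=Z(\bot)^2-Z(s_1)^2+2\sum_xq(x)Z(s_x)\big(Z(s_x)-\widehat P_xZ\big).\tag{13}$$

### A.2 Proof of Lemma 4

Let $\bar r_j$ and $\bar\phi_j$ be the conditional means of $r_j$ and $\phi_j$, given the past and $x_j$. Put $\psi_j=\phi_j-\bar\phi_j$.

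*Monotonicity.* Define $\bar\ell_t$ like $\ell_t$, with $\bar r_j$ in place of $r_j$. By (10), $\ell_t\le2\bar\ell_t$ and $\bar\ell_t\le3\ell_t$. Since $M_j$ increases, $\bar r_j$ is nonincreasing along the visits to one cell. So $\bar\ell_t/n_t$ is nonincreasing, which gives $a_t\le6a_s$.

*One subset of cells.* Fix a nonempty set $\mathcal X$ of cells. Let
$$\Psi_j=\max_{\|v\|_\infty\le1}\Big\{\sum_{i\le j:\,x_i\in\mathcal X}\langle\psi_i,v\rangle-\|v\|^2_{M_j}\Big\},$$
with maximizer $v_j$. Then $\Psi_0=0$, and $\Psi_j\le\Psi_{j-1}$ if $x_j\notin\mathcal X$.

Suppose $x_j\in\mathcal X$, and put $Z_j=\langle\phi_j,v_{j-1}\rangle\in[-2,2]$. At a feasible point $v=v_{j-1}+v'$, the old objective is at most $\Psi_{j-1}-\|v'\|^2_{M_{j-1}}$. Also, because $r_j\le1/2$,
$$\langle\phi_j,v\rangle^2\ge\tfrac12Z_j^2-\langle\phi_j,v'\rangle^2\ge\tfrac12Z_j^2-\tfrac12\|v'\|^2_{M_{j-1}}.$$
Maximizing over $v'$ and using $\frac12\|\psi_j\|^2_{M_{j-1}^{-1}}\le r_j+\bar r_j$ yields
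$$\Psi_j-\Psi_{j-1}\le\big(Z_j-\mathbb E_jZ_j-\tfrac12Z_j^2\big)+r_j+\bar r_j.$$
The bracket has conditional mean $-\frac12\mathbb E_jZ_j^2$ and conditional variance at most $4\mathbb E_jZ_j^2$. It deviates from its mean by at most $8$. By Freedman's exponential inequality with parameter $1/8$, its partial sums stay below $8|\mathcal X|L$ with probability at least $1-e^{-|\mathcal X|L}$. These failure probabilities sum over $\mathcal X$ to at most $2De^{-L}$. Together with (10), we get $\Psi\le10\,\ell_t(\mathcal X)$ at every round $t$ and for every $\mathcal X$.

*Proof of (6).* For $U\ne0$, let $\Theta^2=t\,\mathcal E_{\nu_t}(U)+2DL\|U\|_\infty^2$. Then $\|U\|_M\le\Theta$ for the current matrix $M$. By (11), the vectors $v=\pm\sqrt{\ell_t(\mathcal X)}\,U/\Theta$ lie in the unit cube. Substituting them in $\Psi$ gives
$$\Big|\sum_{x\in\mathcal X}n_t(x)\Delta_x(U)\Big|\le11\,\Theta\sqrt{\ell_t(\mathcal X)}.$$
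Order the cells with $\Delta_x(U)>0$ by decreasing $\rho_x=n_t(x)\Delta_x(U)/\ell_t(x)$, and let $\mathcal X_k$ be the first $k$ of them. The last display gives $\rho_k^2\le121\Theta^2/\ell_t(\mathcal X_k)$. Since $L\le\ell_t(\mathcal X_k)\le2DL$,
$$\sum_k\ell_t(x_k)\rho_k^2\le121\,\Theta^2(1+\log 2D).$$
The cells with negative error are handled in the same way. This proves (6).

*Proof of (7).* Fix a count vector $n$ and $U\in\{\pm1\}^{SH}$. On the tapes, the variables $\sqrt{n(x)}\Delta_x(U)$ are independent and 1-sub-Gaussian. Their sum of squares exceeds $4(D+k)$ with probability at most $e^{-k}$. The same holds for $H\sqrt{n(x)}(\widehat g_i-g_i)(x)$. Take a union bound over count vectors, sign vectors and $i$, and extend by convexity:
$$\sum_xn_t\Delta_x(U)^2\le CDL\|U\|_\infty^2,\qquad \sum_xn_t(\widehat g_\lambda-g_\lambda)^2\le\frac{C(DL+\log(m+1))}{H^2}.$$
For the transition error, use $1/a_t\le1+\eta n_t/\ell_t$ and (6). For the signal error, use $1/a_t\le H/\eta$. This gives (7). ∎

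### A.3 Proof of Lemma 5

The claim is trivial when $e_t=1$. Otherwise fix $i$ and drop the index $t$. Let $U\in[0,2]$ be the true value function of $\pi$ for signal $i$, with stop costing $1$. Let $\Delta_x$ be the error for signal $i$ and this $U$, and put $Z=\sum_x\mu(x)|\Delta_x|$. Telescoping along $\mu$ gives
$$J_i(\pi)\le U(s_1)=\langle\mu,\widehat g_i-\Delta\rangle\le\theta_i+F(\mu)+Z.$$
By (13) and the Bellman equation,
$$\mathcal E_\mu(U)\le2\sum_x\mu(x)U(s_x)(\widehat g_i(x)-\Delta_x)\le8+4Z.$$
By (3), $\mathcal E_\nu\le L\mathcal E_\mu$. Use $|\Delta_x|\le3$ on $\mathcal D$ and the AM–GM inequality elsewhere. Then (7) gives
$$Z\le3\mu(\mathcal D)+\tfrac12\Phi(\mu)+5\sum_x\omega\Delta_x^2\le3\mu(\mathcal D)+\tfrac12\Phi(\mu)+5L^3\Big(\eta L(8+4Z)+\frac{5\Gamma}{\eta t}\Big).$$
Since $20\eta L^4\le1/2$, solving for $Z$ bounds it by the last three terms of (4). ∎

## B Proof of Lemma 6

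Let $d_t$ be the true occupancy of $\pi_t$ in the process with stop. Actual visit probabilities of real cells are at least $d_t$. Put
$$X(x)=\sum_t(\mu_t(x)-2d_t(x))_+,\qquad X=\sum_xX(x).$$
By (10), every real cell satisfies
$$z_t(x)\le X(x)+4n_t(x)+4L.\tag{14}$$
Consider the last round $t$ with $x\in\mathcal D_t$. The cell's total contribution to $\sum_s\mu_s(\mathcal D_s)$ is at most $z_t(x)+1$. By (14), $z_t(x)\le2X(x)+4n_0\ell_t(x)+8L$. Hence
$$\sum_t\mu_t(\mathcal D_t)\le2X+Cn_0DL.\tag{15}$$

It remains to bound $X$. Let $\mathcal B_t$ be the set of real cells with $n_t<n_0\ell_t$ or $z_t>20Hn_t$. By (14), a cell in $\mathcal B_t$ has $n_t\le n_0\ell_t+(X(x)+4L)/(16H)$. Up to one visit, this bounds the primary visits it receives while in these sets. Applying (10) to those visits gives
$$\sum_td_t(\mathcal B_t)\le Cn_0DL+\frac X{8H}.\tag{16}$$

Fix a round and drop its index. Let $\mu'\le\mu$ and $d'\le d$ be the empirical and true occupancies when a trajectory is ended just after its first cell in $\mathcal B$. Define
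$$\mathcal X=\{x:\mu'>2d'\},\qquad Z=\mu'(\mathcal X)-d'(\mathcal X)=\|(\mu'-2d')_+\|_1+d'(\mathcal X).$$
Then $\mu'(\mathcal B)\le2d(\mathcal B)+Z$ and $\|\mu-\mu'\|_1\le H\mu'(\mathcal B)$. Therefore
$$\|(\mu-2d)_+\|_1\le\|(\mu-2d')_+\|_1\le2H\big(d(\mathcal B)+Z\big).\tag{17}$$

Let $U(s)\in[0,H]$ be the true expected number of visits to $\mathcal X$ from $s$ in the ended process. Telescoping along $\mu'$ gives $Z=\sum_{x\notin\mathcal B}\mu'(x)\Delta_x(U)$. Also $\sum_xd'(x)U(s_x)\le Hd'(\mathcal X)$. Using $(U(s')-U(s))^2\le H(U(s')+U(s))$ and (17), we obtain
$$\mathcal E_\mu(U)\le2H\sum_x\mu(x)U(s_x)\le8H^3\big(Z+d(\mathcal B)\big).$$
Real cells outside $\mathcal B$ satisfy $\ell/n\le a/n_0$, because $\ell/n\le1/n_0$ and $\eta\le1/n_0$. They also satisfy $w\le22Hn$. Cauchy–Schwarz and (6) now give
$$Z^2\le\frac{CH^4L^3}{n_0}\,\Phi(\mu)\Big(Z+d(\mathcal B)+\frac Dt\Big),\qquad\text{so}\qquad Z\le\frac{CH^4L^3}{n_0}\Phi(\mu)+d(\mathcal B)+\frac Dt.$$
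Insert this into (17), sum over rounds, and apply (16):
$$X\le\frac X2+CHn_0DL+\frac{CH^5L^3}{n_0}\sum_t\Phi_t(\mu_t).$$
With (15) and $n_0=H^6L^9$, the lemma follows. ∎

## C Proof of Lemma 7

Since $a_t\le2$, backward induction gives $f_h\le V_t\le1$ at stage $h$. So $T_x$, $\widehat Y_x$ and $Y$ lie in $[f_{h+1},2]$, an interval of length at most $R$.

We have $v_x\le R(\widehat P_xV_t-f_{h+1})$, and $8\eta_xR\le1$ at active cells. Thus $\widehat Y_x-8\eta v_x\ge f_{h+1}$, and $0\le\widetilde\sigma\le\sigma$. If $\widetilde\sigma<\sigma$, then $T_x=f_{h+1}\le Y$, so (5) cannot increase the subsidy. In particular, $\sigma\le3R$ always.

*Proof of (8).* Let $d^\circ$ be the true occupancy of a policy attaining $\theta$. Since $V_t(s_x)\le Q(x)$, telescoping along $d^\circ$ gives
$$V_t(s_1)-\langle\lambda_t,\theta\rangle\le\sum_xd^\circ(x)\big[(T_x-\mathbb E_xY)+y_t(x)-L^4a_t(x)\big],$$
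where $\mathbb E_xY=g_{\lambda_t}(x)+P_xV_t$.

Fix $x$ and put $a^*=\max_t t\,a_t(x)$. While $x$ is inactive, $T_x\le\mathbb E_xY$. Within one period, (5) gives
$$\sum_{\text{audits}}\eta_x(T_x-Y)\le\log(3RN)\le L.$$
There are at most $L$ periods. In each, $p_x$ and $\eta_x$ are constant, and
$$1/(p_x\eta_x)\le2L\,t\,a_t(x).\tag{18}$$
The variable $\mathbf 1\{\text{audit}\}(T_x-Y)/p_x$ has conditional mean $T_x-\mathbb E_xY$. Hence
$$\mathbb E\sum_t(T_x-\mathbb E_xY)\le2L^3\,\mathbb Ea^*.$$
By (12), $\sum_ty_t(x)\le La^*$. On $\mathcal G$, Lemma 4 gives $a^*\le6\sum_ta_t(x)$, so $(2L^3+L)a^*\le L^4\sum_ta_t(x)$. Summing with the deterministic weights $d^\circ(x)$ proves (8).

*Proof of (9).* Fix a round and an active cell. Write $T_x-Y=(\widehat Y_x-Y)-k$, where $k=8\eta v_x+\widetilde\sigma\in[0,R]$. Comparing true and empirical second moments gives
$$\mathbb E_x(\widehat Y_x-Y)^2\le2H^{-2}+2v_x+2|\Delta_x(V^2)|+4R|\Delta_x(V)|.$$
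Using $e^z\le1+z+z^2$ for $|z|\le1$, and $2\eta_xk^2\le k/2$, we obtain
$$\eta_x^{-1}\,\mathbb E_x\big[e^{\eta_x(T_x-Y)}-1\big]\le\Delta_x(\lambda,V)-\frac k2+2\eta_x\mathbb E_x(\widehat Y_x-Y)^2\le\xi-\frac{\widetilde\sigma}2,$$
where
$$\xi=|\Delta_x(\lambda,V)|+|\Delta_x(V)|+|\Delta_x(V^2/R)|+4\eta/H^2+8R^2(\eta_x-\eta).$$
The expected change of $\sigma$ is therefore at most $p_x\eta_x\sigma(\xi-\widetilde\sigma/2)$. We claim it is also at most
$$p_x\eta_x\big(4\xi^2-\widetilde\sigma^2/4\big).\tag{19}$$
If $\widetilde\sigma>4\xi$, this follows from $\sigma\ge\widetilde\sigma$. If $\widetilde\sigma=\sigma\le4\xi$, it is immediate. In the remaining case, $\widetilde\sigma<\sigma$ and $\widetilde\sigma\le4\xi$. Then the subsidy cannot increase, while (19) is nonnegative.

Within a period, $\omega_t(x)$ changes by at most a constant factor. Multiply (19) by $\omega/(p_x\eta_x)$ evaluated at the start of the period. This factor is predictable and, by (18), at most $2LN$. The subsidy falls by at most $1/N$ over a period. Summing gives
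$$\mathbb E\sum_{t}\sum_{x\text{ active}}\omega_t\widetilde\sigma_t^2\le C\,\mathbb E\sum_{t}\sum_{x\text{ active}}\omega_t\xi^2+CDL^2.$$

We bound the parts of $\xi$ in one round.

- The first three are controlled by (7), using $\mathcal E_\nu(V^2/R)\le4\mathcal E_\nu(V)$ and $R^2\le1/\eta$.
- The fourth contributes at most $C\eta$, since $a_t\ge\eta/H$.
- The fifth vanishes unless $n_t<2/\eta$. In that case $a_t\ge1$ and $\eta_x\le2/n_t$, so it contributes at most $CDR^4/(n_0t)\le C\Gamma/(\eta t)$.

Thus $\sum_x\omega_t\xi^2\le CL^3\big(\eta\mathcal E_{\nu_t}(V_t)+\eta+\Gamma/(\eta t)\big)$ on $\mathcal G$, and (9) follows. ∎

## D Certifier guarantees

### D.1 Proof of Theorem 8

Lemma 5 and the coupling give the first property of a certifier. Now let $\theta$ be attainable, and put
$$\mathcal M=\eta N+\Gamma/\eta+H^2n_0D=\widetilde O(\sqrt{\Gamma N}+H^8\Gamma).$$
The total discount received by the planner in round $t$ is
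$$W_t=\sum_{x\text{ real}}q_t(x)\big(L^4a_t(x)+\widehat Y_x-T_x\big)\ge0.$$
Let $\bar F,\bar\Phi,\bar W,\bar D,\bar e$ be the expected sums over rounds of $F_t(q_t)$, $\Phi_t(q_t)$, $W_t$, $\mu_t(\mathcal D_t)$ and $e_t$.

*Optimism.* The fixed-point conditions give
$$V_t(s_1)-\langle\lambda_t,\theta\rangle=F_t(q_t)+\Phi_t(q_t)-W_t.\tag{20}$$
So (8) implies
$$\bar F+\bar\Phi\le\bar W+1.\tag{21}$$

*The empirical flow.* We have $n_ta_t\le\eta n_t/H+\ell_t/\eta$, and the right side is nondecreasing in $t$. By (11) and (12),
$$\sum_t\Phi_t(\nu_t)+\sum_t\langle\nu_t,y_t\rangle=\widetilde O(\mathcal M).\tag{22}$$
Convexity gives $\Phi_t(\mu_t)\le\Phi_t(q_t)+\Phi_t(\nu_t)$. Hence Lemma 6 yields
$$R\bar D\le C\bar\Phi/L^2+\widetilde O(\mathcal M).\tag{23}$$

*The certificates.* The quantity $t\langle\nu_t,\widehat g_i\rangle$ is the total primary signal observed in coordinate $i$. By Azuma's inequality over $tH$ steps, it exceeds $\langle n_t,g_i\rangle$ by at most $\sqrt{t(L+\log(m+1))/H}$.

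Next apply Azuma's inequality over episodes, with a union bound over the $2^D$ vertices of $[0,1/H]^D$. This gives $\langle n_t,g_i\rangle\le\sum_{s<t}J_i(\pi_s)+\sqrt{t(L+D)}$. By Lemma 5,
$$F_t(\nu_t)\le\frac1t\sum_{s<t}e_s+L\sqrt{\Gamma/t},\qquad\text{so}\qquad \mathbb E\sum_tF_t(\nu_t)\le\frac L2\bar e+\widetilde O(\mathcal M).\tag{24}$$
Insert $F_t(\mu_t)\le F_t(q_t)+F_t(\nu_t)/L$ into (4) and rearrange:
$$\bar e\le2(\bar F+\bar\Phi)+12\bar D+\widetilde O(\mathcal M).\tag{25}$$

*The energy of $V_t$.* Every cell satisfies $\widehat g_{\lambda_t}(x)+y_t(x)+\widehat P_xV_t-V_t(s_x)\ge0$. Apply (13) to $1-V_t\in[0,R]$. For every flow $q$, this gives
$$\mathcal E_q(V_t)\le1+2R\big(\langle q,\widehat g_{\lambda_t}+y_t\rangle-V_t(s_1)\big).$$
By (20),
$$\mathcal E_{q_t}(V_t)\le1+2RW_t,\qquad \mathcal E_{\nu_t}(V_t)\le1+2R\big(F_t(\nu_t)+\langle\nu_t,y_t\rangle+W_t\big).\tag{26}$$

*The discounts.* Cells in $\mathcal D_t$ contribute at most $4R\mu_t(\mathcal D_t)$ to $W_t$. All other real cells are active and satisfy
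$$q_ta_t\le10\,\nu_ty_t,\qquad q_t\widetilde\sigma_t\le\frac{t\,a_tq_t^2}{4w_t}+10\,\omega_t\widetilde\sigma_t^2.$$
Also $\sum_xq_t(x)v_x\le\mathcal E_{q_t}(V_t)$. Combining these facts with (9), (22), (24) and (26),
$$\bar W\le\tfrac14\bar\Phi+4R\bar D+C\eta RL^3(\bar W+L\bar e)+\widetilde O(\mathcal M).$$
Since $\eta RL^4\le3/L$, inequalities (21), (23) and (25) give
$$\bar W\le\Big(\frac14+\frac CL\Big)\bar W+\widetilde O(\mathcal M).$$
Thus $\bar W=\widetilde O(\mathcal M)$, and the same three inequalities give $\bar e=\widetilde O(\mathcal M)$. ∎

### D.2 Proof of Proposition 9

We use Theorem 12 and equation (5) of Anonymous (2026). They concern a feasible one-constraint CMDP with budget $b\in(0,H)$, and a quantity $\mathsf B_N=\widetilde O(\sqrt{SAH^3N}+SAH^2)$ with $b+\mathsf B_N/N\le H$. Their baseline-free learner uses $\widetilde O(D)$ segments of constant policy. With high probability, its sums of positive reward gaps and positive violations over $N$ episodes are $\widetilde O(\mathsf B_N)$.

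If $\mathsf B_N>HN/3$, announce $e_t=1$ throughout. Otherwise run that learner on the primary trajectories, with failure probability $1/N$, step cost $(1+\text{cost})/3$ and budget $H(1+\theta_1)/3$.

Announce $1$ at the start of each segment. After $k\ge1$ episodes of a segment, with average totals $\widehat J_i$, announce
$$e_t=\min\Big\{1,\max_{i\in\{0,1\}}\big(\widehat J_i+\sqrt{L/k}-\theta_i\big)_+\Big\}.$$
Hoeffding's inequality and a union bound over segments and $k$ give validity for every $\theta$.

If $\theta$ is attainable, the constrained optimum has loss at most $\theta_0$. The cited theorem then gives $\mathbb E\sum_t\max_i(J_i(\pi_t)-\theta_i)_+=\widetilde O(\sqrt{DN}+D)$. By Cauchy–Schwarz, the confidence widths and segment starts sum to the same order. ∎

## E Proof of Theorem 10

The case $\Gamma\ge K$ is trivial, so let $\Gamma<K$.

*Estimating the slack.* After $k$ baseline episodes, let $\widehat\kappa$ be the empirical slack and put $\rho_k=\sqrt{\log(2mK/\delta')/(2k)}$. With probability at least $1-\delta'$, $|\widehat\kappa-\kappa|\le\rho_k$ for all $k\le K$. Stop when $\widehat\kappa\ge3\rho_k$, and set $\tau=\widehat\kappa-\rho_k\in[\kappa/2,\kappa]$. This happens once $\rho_k\le\kappa/4$, so it takes $\widetilde O(\log(m+1)/\kappa^2)$ episodes.

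*The good event.* Let $J$ be the first index with $\Gamma4^J\ge K$. The final step of each epoch ensures that $K$ episodes have elapsed by the end of epoch $J$. Write $\epsilon_j=2^{-j}$. Then $\Gamma/\epsilon_j\le2\sqrt{\Gamma K}$ for $j\le J$. We bound the regret of these $J$ epochs run to completion.

If $\theta$ is attainable, Markov's inequality gives $\sum_te_t\le\epsilon N$ with probability at least $1/2$ for each certifier. In that case the test returns a policy. By a union bound, with probability at least $1-\delta$:

- the slack estimate and all announcements are valid;
- every test of an attainable $\theta$ succeeds;
- each requested trajectory takes $\widetilde O(1/\alpha)$ episodes.

*Safety.* A returned policy has slack at least $\epsilon$ and loss at most $\theta_0+\epsilon$. So $\tau$ and $u$ remain valid bounds. Each deployed mixture has $i$th cost at most $\alpha(b_i+e_t)+(1-\alpha)(b_i-\tau)=b_i$.

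*Anchor quality.* Let $J^\star(\gamma)$ be the least loss among policies with slack at least $\gamma$, and put $\varrho=u-J^\star(0)\in[0,1]$. We claim that after the tests of an epoch with $2\epsilon\le\zeta$,
$$\tau\ge\epsilon,\qquad \varrho\le2\epsilon\big(1+\Lambda(2\epsilon)\big).\tag{27}$$
If the first test succeeds, the lower end of the bisection never exceeds $J^\star(2\epsilon)$. So the new $u$ is at most $J^\star(2\epsilon)+2\epsilon$. If the first test fails, then $u<J^\star(2\epsilon)\le1$. The anchor was therefore replaced in an earlier epoch, and $\tau\ge\epsilon$. This proves (27).

*Regret of one epoch.* Since $\theta_0\le u$, a deployed mixture has regret at most $\varrho+\alpha e_t$. An executed round has $e_t>\epsilon$, so its regret is
$$\widetilde O(\varrho/\alpha+e_t)\le\widetilde O\big(e_t(1+\varrho/\epsilon+\varrho/\tau)\big).$$
The executed rounds of one certifier satisfy $\sum e_t\le\epsilon N=\widetilde O(\Gamma/\epsilon+B)$. Thus the tests of an epoch cost
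$$\widetilde O\big((\Gamma/\epsilon+B)(1+\varrho/\epsilon+\varrho/\tau)\big).$$
The final step costs at most $2\varrho\Gamma/\epsilon^2$, with the updated $\varrho$.

*Summation.* Let $j_0$ be the first index with $2\epsilon_{j_0}\le\zeta$. For $j\le j_0$ we have $\epsilon_j\ge\zeta/4$ and $\tau\ge\kappa/4$. Each such epoch costs $\widetilde O((\Gamma/\zeta+B)/\kappa)$.

For $j>j_0$, inequality (27) bounds the cost by $\widetilde O((\Gamma/\epsilon_j+B)(1+\Lambda(4\epsilon_j)))$. Recall that $\Lambda\le1/\zeta\le1/\kappa$ in normalized units.

- If $4\epsilon_j\le\gamma$, the cost is $\widetilde O((1+\Lambda(\gamma))\sqrt{\Gamma K}+B/\kappa)$.
- If $4\epsilon_j>\gamma$, the cost is $\widetilde O(\Gamma/(\gamma\zeta)+B/\kappa)$.

Summing over the $J=O(\log 2K)$ epochs completes the proof. ∎

## F Proof of Theorem 11

It suffices to treat the two terms under the square root separately.

*The term $SAH^3$.* For $\kappa\le H/4$, Theorem 9 of Anonymous (2026) gives regret at least $c\min\{HK,(H/\kappa)\sqrt{SAH^3K}\}$ with probability $0.3$, for one constraint. In its instances (Appendix E.1 there), every alternative to the baseline branch exceeds the budget, so $\zeta=\kappa$. Repeat that constraint $m$ times.

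*The term $H\log(m+1)$.* We use the same initial gate. Set $b_i=H/2$ for all $i$. The baseline action enters a branch with reward $0$ and all step costs equal to $1/2-\kappa/H$. Every other initial action enters a branch with step reward $1$. There the step costs are independent Bernoulli variables.

In the null instance, all these costs have mean $p=1/2+\kappa/H$. In alternative $i$, the mean of coordinate $i$ is $p+\varepsilon$, where
$$\varepsilon=\min\Big\{\frac\kappa H,\sqrt{\frac{\log(m+1)}{6HK}}\Big\}.$$
All of these instances have $\zeta=\kappa$.

Let $z_k$ be the probability of entering the rewarding branch in episode $k$. Under every alternative, safety implies the event
$$\mathcal A=\Big\{z_k\le\frac\kappa{2\kappa+H\varepsilon}\ \text{ for all }k\le K\Big\}.$$
Draw the $HK$ cost vectors in advance. Since $p(1-p)\ge3/16$, the $\chi^2$ divergence of the uniform mixture of alternatives from the null is
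$$\frac1m\Big[\Big(1+\frac{\varepsilon^2}{p(1-p)}\Big)^{HK}-1\Big]\le\frac{e^{6\varepsilon^2HK}-1}m\le1.$$
The total variation distance is therefore at most $1/2$, and $\mathcal A$ has null probability at least $0.4$.

The null optimum enters the rewarding branch with probability $1/2$. On $\mathcal A$, the null regret is at least
$$KH\Big(\frac12-\frac\kappa{2\kappa+H\varepsilon}\Big)\ge\frac{KH^2\varepsilon}{6\kappa}\ge\frac1{15}\min\Big\{HK,\frac H\kappa\sqrt{HK\log(m+1)}\Big\}.\qquad∎$$
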